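\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\wu}{\overline{w}}
\newcommand{\wl}{\underline{w}}

\title{Sharp Finite-Sample Risk Bounds for\\ Gibbs Posteriors in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a Bernstein-type moment condition, Wang and Yang bound the excess risk of a Gibbs posterior by a multiple of $(\lambda\log n+\log(1/\delta))/n$, where $\lambda$ is the real log canonical threshold. Under the same condition and for the same learning rates, we give finite-sample upper and lower bounds, each the root of an explicit scalar equation. The upper bound is always smaller than theirs. In singular models both bounds are of order $\lambda/n$, with explicit limiting constants, so the factor $\log n$ is never needed. The bounds also identify the worst case. For sub-Gaussian losses, every sample size, every non-atomic prior and every bounded nonconstant population risk, the largest possible probability of violating either bound lies between $\delta/\sqrt{4\pi(\log(1/\delta)+2)}$ and $\delta$. For sub-exponential losses the upper bound is sharp in the same sense for large $n$, once $\lambda$ exceeds an explicit threshold. We apply the results to matrix completion and ReLU regression.
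\end{abstract}

\noindent{\it Keywords:} Density ratio class, Generalization bound, Gibbs posterior, Lower bound, PAC-Bayes, Singular model

\section{Introduction}

Overparameterized models often generalize much better than a count of their parameters suggests. PAC-Bayes theory \citep{mcallester,catoni,alquier} offers one explanation: when predictions are averaged over a posterior, the relevant complexity is the prior mass of the low-risk region. Singular learning theory \citep{watanabe09} describes this mass through the \emph{real log canonical threshold} (RLCT) $\lambda$, which can be far below half the dimension. \citet{wy} combine the two theories for the \emph{Gibbs posterior}. Under a Bernstein-type moment condition they prove that its excess risk is at most of order $(\lambda\log n+\log(1/\delta))/n$ with probability $1-\delta$. In a different direction, \citet{muta} relate the local RLCT to Hessian ranks and local covering numbers.

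Two lines of earlier work suggest that the logarithm is an artifact. For likelihoods that are analytic in the parameter, \citet{watanabe10} shows that the expected Gibbs error at inverse temperature $\beta$ is $(\lambda/\beta+\nu)/n+o(1/n)$. That result is asymptotic, needs regularity of the sample loss, and involves a further invariant $\nu$ which is rarely known. In finite samples, the localization technique of \citet{catoni} and \citet{zhang} removes logarithms under a dimension condition on the prior; \citet{mourtada} and \citet{khribch} give recent versions for aggregation and for fractional posteriors. Inserting the RLCT expansion into a localized inequality would already give an upper bound of order $1/n$. Such inequalities lose constant factors, however. To our knowledge, none of them determines how large the risk of the Gibbs posterior can actually be under the moment condition.

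We address this question for each prior and each population risk. We show that, for bounding a posterior mean, the random density of the Gibbs posterior can be treated as if it lay between two deterministic envelopes. The extreme means over this band are upper and lower bounds on the risk (Theorem~\ref{thm:main}). The upper bound improves the main theorem of \citet{wy} at every sample size. Together the two bounds show that the risk has exact order $\lambda/n$ in every analytic model satisfying the moment condition. We then construct Gaussian regression problems, with any prescribed bounded population risk, whose posteriors imitate the extreme members of the band (Theorem~\ref{thm:sharp}). For sub-Gaussian losses, the only slack left in the bounds is a factor of order $\sqrt{1+\log(1/\delta)}$ in the \emph{failure probability}.

The main inequality uses neither a union bound nor a Kullback--Leibler penalty. We condition on the failure event, in the manner of \citet{csiszar} and \citet{marton}, and observe that this event is a half-space in the unnormalized posterior density. Bands of densities and the formula for their extreme means come from robust Bayesian analysis \citep{dh}. The extremal construction is related to the random energy model of \citet{derrida} and to the inconsistency example of \citet{bsw}.

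We illustrate the results on matrix completion and ReLU regression, two examples treated by \citet{wy}. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Problem Formulation}

This section fixes notation, recalls the bound to be improved, and isolates the one fact that we need from singular learning theory.

\subsection{Excess risk and the Gibbs posterior}

Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of $Z$, let $\ell_\theta(z)$ be a real-valued, jointly measurable loss, and let $\varphi$ be a prior probability measure on $\Theta$. Fix a population risk minimizer $\theta^\star$ and assume that $\ell(\theta,\theta^\star;Z)=\ell_\theta(Z)-\ell_{\theta^\star}(Z)$ is integrable. The population and empirical excess risks are
\[
R(\theta)=\E\,\ell(\theta,\theta^\star;Z)\ge0,
\qquad
R_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,\theta^\star;Z_i).
\]
For a learning rate $\omega>0$, the Gibbs posterior and its excess risk are
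\[
\Pi_n(d\theta)\propto e^{-\omega nR_n(\theta)}\varphi(d\theta),
\qquad
\En=\int_\Theta R(\theta)\,\Pi_n(d\theta).
\]
We write $y_+=\max\{y,0\}$, and $\bar\Phi$ for the standard normal tail function.

\subsection{PAC-Bayes generalization}

The population free energy
\[
F(t)=-\log\int_\Theta e^{-tR}\,d\varphi,\qquad t\ge0,
\]
is concave and nondecreasing, with $F(0)=0$. Under Assumption~\ref{ass} below, and with $a=\omega L/2$, Theorem~5 of \citet{wy} states that for $\omega<\min\{2/L,1/(2b)\}$, with probability at least $1-\delta$,
\begin{equation}\label{eq:wy}
\En\le\frac{2}{(1-a)\omega n}\Big[F\Big(\frac{(1+a)\omega n}{2}\Big)+\log\frac2\delta\Big].
\end{equation}
Their explicit bound replaces the free energy by $\lambda\log n-(m-1)\log\log n+C_0$, where $m$ is the multiplicity of the RLCT.

\subsection{Singular learning theory and the RLCT}

Suppose that $\Theta\subset\mathbb R^d$ is compact and defined by finitely many analytic inequalities, and that the prior density is a nonnegative analytic function times a positive smooth one. Suppose also that $R$ is analytic and not identically zero on a connected neighborhood of $\Theta$, and vanishes somewhere in the support of $\varphi$. We call such a model \emph{analytic}. Then $e^{-F(t)}\sim Ct^{-\lambda}(\log t)^{m-1}$ as $t\to\infty$, with $C,\lambda>0$ \citep{watanabe09,lin}. We use only the consequence
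\begin{equation}\label{eq:rv}
\lim_{t\to\infty}\{F(ct)-F(t)\}=\lambda\log c\qquad\text{for every }c>0.
\end{equation}
We allow $\lambda=0$ in \eqref{eq:rv}. No regularity of $\theta\mapsto\ell_\theta(z)$ is required.

\section{Our Main Results}

We work under the moment condition of \citet{wy}, and include its sub-Gaussian limit $b=0$ by reading $1/0$ as $\infty$.

\begin{assumption}[Bernstein-type moment condition]\label{ass}
There are $L>0$ and $b\ge0$ such that, for all $\theta\in\Theta$ and all real $\eta$ with $|\eta|\le1/(2b)$,
\[
\E\exp\{\eta(\ell(\theta,\theta^\star;Z)-R(\theta))\}\le\exp\{\eta^2LR(\theta)/2\}.
\]
\end{assumption}

Unless stated otherwise, $\omega$ is fixed with $0<\omega<\min\{2/L,1/(2b)\}$, and $\delta\in(0,1)$. Put
\[
a=\frac{\omega L}{2}\in(0,1),\qquad S=\frac1{2b\omega}\in(1,\infty],\qquad t=\omega n,\qquad u=\log\frac1\delta .
\]

\paragraph{Two envelopes.} For $k\ge0$ define
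\begin{align*}
U_u(k)&=\inf_{1\le s\le S}\Big(ask+\frac us\Big), & \wu_u(k)&=e^{-k+U_u(k)},\\
D_u(k)&=\inf_{0<s\le S}\Big(ask+\frac us\Big), & \wl_u(k)&=e^{-k-D_u(k)}.
\end{align*}
These functions are continuous in $k$, and the choice $s=1$ gives
\begin{equation}\label{eq:crude}
e^{-(1+a)k-u}\le\wl_u(k)\le e^{-k}\le\wu_u(k)\le e^{-(1-a)k+u}.
\end{equation}
A superscript $0$ marks a quantity computed with $b=0$. Thus $D^0_u(k)=2\sqrt{auk}$, while $U^0_u(k)$ equals $2\sqrt{auk}$ if $ak\le u$ and $ak+u$ otherwise.

\paragraph{The bounds.} Let $B_n^+(u)$ be the unique solution $x$ of
\begin{equation}\label{eq:B}
\int_\Theta(R-x)_+\,\wu_u(tR)\,d\varphi=\int_\Theta(x-R)_+\,\wl_u(tR)\,d\varphi .
\end{equation}
For $\lambda>0$, let $x_+(\lambda,u)$ be the unique solution $x$ of
\begin{equation}\label{eq:x}
\int_0^\infty(k-x)_+\,\wu_u(k)\,k^{\lambda-1}dk=\int_0^\infty(x-k)_+\,\wl_u(k)\,k^{\lambda-1}dk .
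\end{equation}
Define $B_n^-(u)$ and $x_-(\lambda,u)$ by exchanging $\wu_u$ and $\wl_u$ in these equations. By Lemma~\ref{lem:band}, the solutions exist, and $B_n^\pm(u)$ are the largest and smallest means of $R$ over all laws with an unnormalized $\varphi$-density between $\wl_u(tR)$ and $\wu_u(tR)$. Like \eqref{eq:wy}, they depend on $R$ and $\varphi$ only through the prior distribution of $R$.

\begin{theorem}[Two-sided risk bound]\label{thm:main}
Suppose Assumption~\ref{ass} holds, and let $n\ge1$.
\begin{enumerate}
\item[(i)] We have $\Prob\{\En>B_n^+(u)\}\le\delta$ and $\Prob\{\En<B_n^-(u)\}\le\delta$.
\item[(ii)] For every $c\in[0,1-a)$,
\begin{equation}\label{eq:relax}
B_n^+(u)\le\frac{F((1+a)t)-F(ct)+2u}{(1-a-c)\,t}.
\end{equation}
\item[(iii)] If \eqref{eq:rv} holds, there is a deterministic sequence $\varepsilon_n\to0$, not depending on $\delta$, such that with probability at least $1-\delta$,
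\begin{equation}\label{eq:explicit}
\En\le\frac{2}{(1-a)\omega n}\Big[\lambda\log\frac{2(1+a)}{1-a}+2\log\frac1\delta+\varepsilon_n\Big].
\end{equation}
If moreover $\lambda>0$, then $\omega nB_n^\pm(u)\to x_\pm(\lambda,u)\in(0,\infty)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Concavity gives $F((1+a)t)\le2F((1+a)t/2)$. Taking $c=0$ in \eqref{eq:relax} therefore shows that $B_n^+(u)$ is strictly smaller than the right side of \eqref{eq:wy}, for every model, $n$, $\omega$ and $\delta$. For $c>0$, \eqref{eq:relax} is a localized bound of the type introduced by \citet{catoni}, which appears here as a relaxation of $B_n^+(u)$. The remainder in \eqref{eq:explicit} is
\begin{equation}\label{eq:eps}
\varepsilon_n=F((1+a)t)-F\Big(\frac{(1-a)t}{2}\Big)-\lambda\log\frac{2(1+a)}{1-a},
\end{equation}
so the terms $\lambda\log n$ and $C_0$ cancel. If one knows only that $F(t)=\lambda\log t-(m-1)\log\log t+O(1)$, then \eqref{eq:explicit} still holds with $\varepsilon_n=O(1)$.
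\end{remark}

The next result describes the limiting constants.

\begin{proposition}[Limiting constants]\label{prop:const}
Write $x_\pm=x_\pm(\lambda,u)$.
\begin{enumerate}
\item[(i)] For all $\lambda>0$,
\[
\lambda e^{-2u}\frac{(1-a)^\lambda}{(1+a)^{\lambda+1}}\le x_-\le\lambda\le x_+\le\lambda e^{2u}\frac{(1+a)^\lambda}{(1-a)^{\lambda+1}}.
\]
\item[(ii)] For all $\lambda\ge1/2$,
\[
\lambda+au\le x_+^0\le x_+\le\frac2{1-a}\Big[\lambda\log\frac{2(1+a)}{1-a}+2u\Big].
\]
\item[(iii)] Let $\kappa_-<1<\kappa_+$ be the two roots of $(1-a)\kappa=1+\log\kappa$. If $a$ is fixed, $\lambda\to\infty$ and $u/\lambda\to0$, then $x_\pm/\lambda\to\kappa_\pm$, uniformly in $S$.
\end{enumerate}
\end{proposition}

By (i) and (iii), there are $c_1,c_2>0$, depending only on $a$ and $\delta$, with the following property. In every model satisfying Assumption~\ref{ass} and \eqref{eq:rv} with $\lambda>0$, and for all large $n$,
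\begin{equation}\label{eq:order}
\Prob\Big\{\frac{c_1\lambda}{\omega n}\le\En\le\frac{c_2\lambda}{\omega n}\Big\}\ge1-2\delta .
\end{equation}

We now turn to optimality. Given a function $R$ on $\Theta$, let $\mathcal M(R,L,b)$ be the class of all learning problems, each consisting of a data distribution and a loss, that have excess risk $R$ and satisfy Assumption~\ref{ass}. Note that $\mathcal M(R,L,0)\subset\mathcal M(R,L,b)$.

\begin{theorem}[Optimality]\label{thm:sharp}
Let $\varphi$ be non-atomic. Let $R\ge0$ be any bounded measurable function that vanishes at $\theta^\star$ and is not $\varphi$-almost surely constant.
\begin{enumerate}
\item[(i)] If $b=0$, then for every $n\ge1$ and $u>0$,
\[
\bar\Phi(\sqrt{2u})\le\sup_{\mathcal M(R,L,0)}\Prob\{\En>B_n^+(u)\}\le e^{-u}.
\]
The same holds for the event $\{\En<B_n^-(u)\}$.
\item[(ii)] If $b>0$ and \eqref{eq:rv} holds with
\begin{equation}\label{eq:threshold}
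\lambda\ge10\,b\omega\Big(1+\frac{4b}{L}\Big)(u+1)+2\log(4u+4),
\end{equation}
then for all sufficiently large $n$,
\[
\bar\Phi(\sqrt{2u+2})\le\sup_{\mathcal M(R,L,b)}\Prob\{\En>B_n^+(u)\}\le e^{-u}.
\]
\item[(iii)] If \eqref{eq:rv} holds with $\lambda>0$ and $0<x<x_+^0(\lambda,u)$, there is a single problem in $\mathcal M(R,L,0)$, not depending on $n$, for which
\[
\limsup_{n\to\infty}\Prob\{\omega n\En>x\}\ge\bar\Phi(\sqrt{2u}).
\]
The same holds for the event $\{\omega n\En<x\}$ when $x>x_-^0(\lambda,u)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The Mills ratio inequality of \citet{birnbaum} gives $\bar\Phi(\sqrt{2u})>\delta'$, where $\delta'=\delta/\sqrt{4\pi(u+2)}$. Hence any deterministic upper bound on $\En$ that holds throughout $\mathcal M(R,L,0)$ with probability $1-\delta'$ must exceed $B_n^{+,0}(u)$. This applies to localized bounds, and also to bounds that use every geometric feature of $R$ and $\varphi$. For any $b$, part (iii) and Proposition~\ref{prop:const}(iii) show that the large-$\lambda$ constants $\kappa_\pm$ are best possible. When \eqref{eq:threshold} fails but $\lambda\ge1/2$, Proposition~\ref{prop:const}(ii) still places $x_+$ within a factor depending only on $a$ of the attainable value $x_+^0$.
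\end{remark}

\citet{wy} rely on both tails of the loss. The rate $1/n$ in fact needs only the one-sided condition used by \citet{syring}, at the price of a product $\lambda\log(1/\delta)$.

\begin{proposition}[One-sided moment condition]\label{prop:one}
In place of Assumption~\ref{ass}, suppose that for some $\omega>0$ and $a\in(0,1)$ we have $\E e^{-\omega\ell(\theta,\theta^\star;Z)}\le e^{-(1-a)\omega R(\theta)}$ for all $\theta$. Then, with probability at least $1-\delta$,
\[
\En\le\frac{2}{(1-a)\omega n}\Big[F\Big(\frac{\omega n}{\delta}\Big)-F\Big(\frac{(1-a)\omega n}{2}\Big)+\log\frac1\delta+1\Big].
\]
Under \eqref{eq:rv}, the difference of free energies tends to $\lambda\log\frac{2}{(1-a)\delta}$.
\end{proposition}

\section{Applications to Concrete Examples}

Both examples use the squared loss in a realizable regression model. The predictors are bounded by $B_0$, and the noise is $\sigma^2$-sub-Gaussian and independent of the input. By Lemma~3 of \citet{wy}, Assumption~\ref{ass} then holds with
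\[
L=32B_0^2+4\sigma^2,\qquad 2b=\max\{16B_0^2/3,\ 2\sigma^2\}.
\]

\subsection{Matrix completion}

We observe $n$ noisy entries, at independent uniform positions, of a matrix $M^\star\in\mathbb R^{d_1\times d_2}$ of rank $r$. The parameter is $\theta=(M_1,M_2)\in\mathbb R^{d_1\times H}\times\mathbb R^{H\times d_2}$, where $\max\{r,1\}\le H\le\min\{d_1,d_2\}$, and
\[
R(\theta)=\frac{\|M_1M_2-M^\star\|_F^2}{d_1d_2}.
\]
Let $\Theta$ be a compact set defined by polynomial inequalities, whose interior contains a factorization of $M^\star$ with both factors of rank $r$. Let the prior density be smooth and positive. This model is analytic, and by \citet{aoyagi} its RLCT is
\begin{equation}\label{eq:mc}
\lambda=\frac12\min_{j\in\{0,\dots,H-r\}}\big\{r(d_1+d_2-r)+j(d_1-r)+(H-r-j)(d_2-r-j)\big\}.
\end{equation}
Theorem~\ref{thm:main} therefore applies directly.

\begin{corollary}[Exact rate for matrix completion]
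In this setting, \eqref{eq:explicit} holds for every $n$, and \eqref{eq:order} holds for all large $n$, with $\lambda$ given by \eqref{eq:mc}.
\end{corollary}

The bracket in Theorem~6 of \citet{wy} contains $\lambda\log n$ and a constant of order $H^2(d_1+d_2)$ up to logarithms. In \eqref{eq:explicit} these are replaced by a multiple of $\lambda$ and a vanishing remainder.

\subsection{Regression using ReLU neural networks}

Let $f_\theta$ be a fully connected ReLU network with scalar output and any fixed depth and widths. Let $\theta$ range over a compact box $\Theta$, and let the regression function be $f_{\theta^\star}$ with $\theta^\star\in\Theta$. The risk $R(\theta)=\E(f_\theta(X)-f_{\theta^\star}(X))^2$ need not be analytic. An upper bound on $F$, which suffices for \eqref{eq:wy}, does not show that the increments of $F$ are bounded, so a separate argument is needed.

\begin{corollary}[ReLU regression without the logarithm]\label{cor:relu}
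Suppose that the prior has a density on $\Theta$, that $X$ has a density on $[0,1]^p$, and that both densities are bounded above and away from zero. Then there is a constant $C$, independent of $n$ and $\delta$, such that with probability at least $1-\delta$,
\[
\En\le\frac{2}{(1-a)\omega n}\Big[C+2\log\frac1\delta\Big].
\]
If both densities are uniform, then \eqref{eq:rv} holds for some $\lambda\ge0$, and all of Theorem~\ref{thm:main} applies.
\end{corollary}

Condition \eqref{eq:rv} implies $F(t)/\log t\to\lambda$. Hence any estimate $F(t)\le\bar\lambda\log t+O(1)$, such as the one of \citet{nagayasu} used in Theorem~7 of \citet{wy}, gives $\lambda\le\bar\lambda$.

\section{Discussion}

In analytic models satisfying a Bernstein-type condition, the RLCT determines the order of the Gibbs posterior risk from both sides. For sub-Gaussian losses, the prior distribution of the population risk determines the worst-case quantiles at every sample size, up to the usual gap between a Gaussian tail and its Chernoff bound.

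The optimality statements concern the worst loss with a given population risk, and a particular problem such as matrix completion may lie strictly between our two bounds. We have not found the exact worst case for $b>0$ outside the range \eqref{eq:threshold}. We have also not quantified how fast $\varepsilon_n$ vanishes in the examples, which would require explicit two-sided estimates of the free energy.

\appendix

\section{Proof of the Main Results}\label{app:proofs}

Throughout, write $K=tR$ and $W=t(R-R_n)$, so that $\Pi_n\propto e^{-K+W}\varphi$. By independence, Assumption~\ref{ass} with $\eta=-s\omega$ gives
\begin{equation}\label{eq:mgf}
\E e^{sW(\theta)}\le e^{as^2K(\theta)},\qquad |s|\le S.
\end{equation}
We write $\E_A$ for conditional expectation given an event $A$.

\subsection{Auxiliary lemmas}

Part (i) of the first lemma is the formula of \citet{dh}.

\begin{lemma}\label{lem:band}
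Let $\mu$ be a nonzero $\sigma$-finite measure. Let $g$ and $0<\wl\le\wu$ be measurable functions with $\int(1+|g|)\wu\,d\mu<\infty$, and set
\[
\Delta(x)=\int(g-x)_+\wu\,d\mu-\int(x-g)_+\wl\,d\mu .
\]
\begin{enumerate}
\item[(i)] The function $\Delta$ is continuous and strictly decreasing. Its unique zero is
\[
x^*=\max_{\wl\le w\le\wu}\frac{\int gw\,d\mu}{\int w\,d\mu}.
\]
\item[(ii)] Let $h$ be a positive, jointly measurable random function. Suppose that $\wl\le\E_Ah\le\wu$ pointwise for every event $A$ with $\Prob(A)>\delta$. Then
\[
\Prob\Big\{\frac{\int gh\,d\mu}{\int h\,d\mu}>x^*\Big\}\le\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The difference quotients of $\Delta$ lie between $-\int\wu\,d\mu$ and $-\int\wl\,d\mu<0$. Hence $\Delta$ is continuous, is strictly decreasing, and has a unique zero $x^*$. For $\wl\le w\le\wu$,
\begin{equation}\label{eq:half}
\int(g-x^*)w\,d\mu\le\Delta(x^*)=0,
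\end{equation}
with equality if $w=\wu$ on $\{g>x^*\}$ and $w=\wl$ elsewhere. This proves (i).

For (ii), the hypothesis applied to the sure event gives $\E\int(1+|g|)h\,d\mu<\infty$. So the ratio is almost surely well defined, and Fubini's theorem applies. The event in question is $A=\{\int(g-x^*)h\,d\mu>0\}$. If $\Prob(A)>\delta$, then \eqref{eq:half} with $w=\E_Ah$ yields
\[
0<\E_A\int(g-x^*)h\,d\mu=\int(g-x^*)\,\E_Ah\,d\mu\le0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:relax}
Let $\alpha,\beta>0$ and $e^{-\beta K-u_1}\le w\le e^{-\alpha K+u_2}$. Then the probability measure $\rho\propto w\varphi$ satisfies, for $0\le c<\alpha$,
\[
(\alpha-c)\int K\,d\rho\le F(\beta t)-F(ct)+u_1+u_2 .
\]
\end{lemma}

\begin{proof}
The function $Kw$ is bounded, so $K$ and $\log w$ are $\rho$-integrable. The two bounds on $w$ give
\[
\mathrm{KL}(\rho\|\varphi)=\int\log w\,d\rho-\log\int w\,d\varphi\le-\alpha\int K\,d\rho+u_2+F(\beta t)+u_1 .
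\]
The Donsker--Varadhan inequality gives $\mathrm{KL}(\rho\|\varphi)\ge-c\int K\,d\rho+F(ct)$. Combining the two inequalities proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).} Let $\Prob(A)>\delta$ and fix $\theta$. By \eqref{eq:mgf}, $\E_Ae^{sW}\le e^{as^2K+u}$ for $|s|\le S$. Jensen's inequality, for the convex functions $y^s$ and $y^{-s}$ respectively, gives
\begin{align*}
\E_Ae^W&\le(\E_Ae^{sW})^{1/s}\le e^{asK+u/s}, && 1\le s\le S,\\
\E_Ae^W&\ge(\E_Ae^{-sW})^{-1/s}\ge e^{-asK-u/s}, && 0<s\le S.
\end{align*}
Optimizing over $s$, separately for each $\theta$, we obtain
\[
\wl_u(K)\le\E_Ae^{-K+W}\le\wu_u(K).
\]
By \eqref{eq:crude}, $(1+R)\wu_u(K)$ is bounded. Lemma~\ref{lem:band} with $\mu=\varphi$, $h=e^{-K+W}$ and $g=R$ gives the first claim. With $g=-R$ we have $x^*=-B_n^-(u)$, which gives the second.

\paragraph{Part (ii).} Apply Lemma~\ref{lem:relax} to the maximizer in Lemma~\ref{lem:band}(i). By \eqref{eq:crude} we may take $\alpha=1-a$, $\beta=1+a$ and $u_1=u_2=u$.

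\paragraph{Part (iii).} Put $c_0=(1-a)/2$. Parts (i) and (ii) with $c=c_0$ give \eqref{eq:explicit} with $\varepsilon_n$ as in \eqref{eq:eps}, and $\varepsilon_n\to0$ by \eqref{eq:rv}.

Now let $\lambda>0$. Let $\mu_t$ be $e^{F(t)}$ times the law of $tR$ under $\varphi$, and let $\mu_\infty(dk)=k^{\lambda-1}dk/\Gamma(\lambda)$. For every $c>0$,
\[
\int e^{-ck}\mu_t(dk)=e^{F(t)-F(ct)}\longrightarrow c^{-\lambda}=\int e^{-ck}\mu_\infty(dk).
\]
By the continuity theorem for Laplace transforms \citep[Section~XIII.1]{feller},
\begin{equation}\label{eq:weak}
e^{-c_0k}\mu_t(dk)\longrightarrow e^{-c_0k}\mu_\infty(dk)\quad\text{weakly as finite measures on }[0,\infty).
\end{equation}
For fixed $x$, the function
\begin{equation}\label{eq:psi}
\psi_x(k)=(k-x)_+\wu_u(k)-(x-k)_+\wl_u(k)
\end{equation}
is continuous, and $e^{c_0k}\psi_x(k)$ is bounded by \eqref{eq:crude}. Hence $\int\psi_x\,d\mu_t\to\int\psi_x\,d\mu_\infty$. Both sides are strictly decreasing in $x$, with zeros $tB_n^+(u)$ and $x_+(\lambda,u)$ respectively. Evaluating them on either side of $x_+(\lambda,u)$ shows that the zeros converge. Exchanging the envelopes proves the claim for $B_n^-$. By Lemma~\ref{lem:band}(i), both limits are means of probability densities on $(0,\infty)$, so they are positive. \qed

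\subsection{Proof of Proposition~\ref{prop:const}}

By Lemma~\ref{lem:band}(i), $x_\pm$ are the extreme values of
\[
\frac{\int_0^\infty w(k)k^\lambda\,dk}{\int_0^\infty w(k)k^{\lambda-1}\,dk}
\]
over $\wl_u\le w\le\wu_u$.

\paragraph{Part (i).} The choice $w=e^{-k}$ gives the value $\lambda$. Bounding the numerator and the denominator by \eqref{eq:crude} gives the outer inequalities.

\paragraph{Part (ii).} The band for $b=0$ is contained in the band for any $b$, so $x_+^0\le x_+$. The upper bound on $x_+$ is the limit of \eqref{eq:relax} with $c=(1-a)/2$, applied for instance to $R(\theta)=\theta^{1/\lambda}$ with the uniform prior on $[0,1]$.

For the lower bound, note that $w(k)=e^{-k+2\sqrt{auk}}$ lies in the band for $b=0$. Let $Y>0$ be such that $Y^2$ has density proportional to $w(k)k^{\lambda-1}$. Integrating the derivative of $k^\lambda w(k)$ over $(0,\infty)$ gives
\[
\E Y^2=\lambda+\sqrt{au}\,\E Y .
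\]
The density of $Y$ is proportional to $e^{-(y-\sqrt{au})^2}$ times $y^{2\lambda-1}\mathbf 1\{y>0\}$. The second factor is nondecreasing, so Chebyshev's association inequality gives $\E Y\ge\sqrt{au}$. Thus $x_+^0\ge\E Y^2\ge\lambda+au$.

\paragraph{Part (iii).} We have $ak\le U_u(k)\le ak+u$. Once $u\le\lambda$, the choice $s=\sqrt{u/\lambda}$ gives
\[
0\le D_u(\lambda z)/\lambda\le(az+1)\sqrt{u/\lambda}.
\]
These bounds do not involve $S$. Put $p(z)=(1-a)z-\log z$ and $q(z)=z-\log z$. Fix $\kappa>0$, and let $I$ be either $(0,\kappa]$ or $[\kappa,\infty)$. Laplace's method gives
\begin{align*}
\frac1\lambda\log\int_I|z-\kappa|\,\wu_u(\lambda z)z^{\lambda-1}dz&\to-\min_Ip,\\
\frac1\lambda\log\int_I|z-\kappa|\,\wl_u(\lambda z)z^{\lambda-1}dz&\to-\min_Iq.
\end{align*}
The function $q$ has minimum $q(1)=1$. The function $p$ is below $1$ on $(\kappa_-,\kappa_+)$ and above $1$ outside $[\kappa_-,\kappa_+]$.

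Substitute $k=\lambda z$ and $x=\lambda\kappa$ in \eqref{eq:x}. For large $\lambda$, the left side is the larger one if $1<\kappa<\kappa_+$, and the smaller one if $\kappa>\kappa_+$. Hence $x_+/\lambda\to\kappa_+$. With the envelopes exchanged and $\kappa<1$, we compare $\min_{(0,\kappa]}p$ with $\min_{[\kappa,\infty)}q=1$. The former is smaller if $\kappa>\kappa_-$ and larger if $\kappa<\kappa_-$. Hence $x_-/\lambda\to\kappa_-$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

The upper bounds are Theorem~\ref{thm:main}(i). We prove the lower bounds in four steps.

\paragraph{Step 1: a Gaussian family.} Let $Z$ be a sequence of independent standard normal coordinates indexed by $0,1,2,\dots$, and let $\mathbf e_0,\mathbf e_1,\dots$ be the coordinate vectors. Given a measurable family of finitely supported unit vectors $\xi(\theta)$, set
\begin{equation}\label{eq:gauss}
\ell_\theta(Z)=R(\theta)-\sqrt{LR(\theta)}\,\langle\xi(\theta),Z\rangle .
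\end{equation}
This is the excess squared loss of the predictor $\sqrt{R(\theta)}\,\xi(\theta)$ in a Gaussian sequence model with zero signal and noise variance $L/4$. We have $\ell_{\theta^\star}=0$ and $\ell_\theta(Z)\sim N(R(\theta),LR(\theta))$, so the problem belongs to $\mathcal M(R,L,0)$. The vector $G=n^{-1/2}\sum_iZ_i$ has independent standard normal coordinates $G_j$, and
\[
W(\theta)=\sqrt{2aK(\theta)}\,\langle\xi(\theta),G\rangle .
\]

Let $g$ be a bounded measurable function, $v>0$ and $N\ge1$. Since $\varphi$ is non-atomic, we can partition $\Theta$ into $N$ cells of mass $1/N$. Let $j(\theta)\in\{1,\dots,N\}$ label the cell containing $\theta$. Put $\gamma(\theta)=\min\{1,\sqrt{v/(aK(\theta))}\}$, with $\gamma=1$ where $K=0$, and choose
\begin{equation}\label{eq:xi}
\xi(\theta)=
\begin{cases}
\gamma(\theta)\,\mathbf e_0+\sqrt{1-\gamma(\theta)^2}\,\mathbf e_{j(\theta)}, & g(\theta)>0,\\
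-\mathbf e_0, & g(\theta)\le0.
\end{cases}
\end{equation}
On the event $\{G_0\ge\sqrt{2v}\}$ we have, pointwise in $\theta$,
\begin{equation}\label{eq:point}
g\,e^{-K+W}\ge g_+\,y-(-g)_+\,\wl^0_v(K),
\end{equation}
where
\[
y(\theta)=\exp\Big\{-K+2\gamma\sqrt{avK}+\sqrt{2aK(1-\gamma^2)}\,G_{j(\theta)}\Big\}.
\]
By the choice of $\gamma$,
\[
\E y(\theta)=\exp\{-K+2\gamma\sqrt{avK}+aK(1-\gamma^2)\}=\wu^0_v(K).
\]
For a measurable set $E\subset\Theta$, the integral $\int_Eg_+y\,d\varphi$ is a sum of $N$ independent terms, one for each cell. Since $g$ and $K$ are bounded, the Cauchy--Schwarz inequality bounds the second moment of each term by $C/N^2$, with $C$ independent of $N$. Integrating \eqref{eq:point}, we conclude that on $\{G_0\ge\sqrt{2v}\}$,
\begin{equation}\label{eq:attain}
\int_Eg\,e^{-K+W}d\varphi\ge\int_E\big\{g_+\wu^0_v(K)-(-g)_+\wl^0_v(K)\big\}d\varphi+\zeta_N,
\qquad \E\zeta_N^2\le\frac CN .
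\end{equation}
This conclusion uses the choice \eqref{eq:xi} only on $E$.

\paragraph{Step 2: proof of (i).} Let $b=0$, $x=B_n^+(u)$, $g=R-x$, $E=\Theta$ and $v>u$. Since $R$ is not almost surely constant, both sides of \eqref{eq:B} are positive, and in particular $\varphi(R>x)>0$. For $k>0$, increasing $u$ strictly increases $\wu_u^0(k)$ and strictly decreases $\wl_u^0(k)$, while both equal $1$ at $k=0$. The integral on the right of \eqref{eq:attain} vanishes at $v=u$, so it is positive for $v>u$.

The event $\{\En>x\}$ is the event that the left side of \eqref{eq:attain} is positive. Therefore
\[
\liminf_{N\to\infty}\Prob\{\En>x\}\ge\Prob\{G_0\ge\sqrt{2v}\}=\bar\Phi(\sqrt{2v}).
\]
Letting $v\downarrow u$ proves the first claim. The second follows in the same way with $g=B_n^-(u)-R$.

\paragraph{Step 3: proof of (ii).} It suffices to prove
\begin{equation}\label{eq:shift}
x_+(\lambda,u)<x_+^0(\lambda,u+1).
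\end{equation}
Indeed, Theorem~\ref{thm:main}(iii) then gives $B_n^+(u)<B_n^{+,0}(u+1)$ for large $n$, and part (i) applies at level $u+1$.

Condition \eqref{eq:threshold} can be written as
\begin{equation}\label{eq:threshold2}
\lambda\ge5(u+1)\Big(\frac1S+\frac1{aS^2}\Big)+2\log(4u+4).
\end{equation}
Put $k_0=u/(aS^2)$ and $x=x_+(\lambda,u)$, so that $x\ge\lambda\ge5k_0$. Let $J$ be the common value of the two sides of \eqref{eq:x}. For $k\ge k_0$ the unconstrained minimizer $s=\sqrt{u/(ak)}$ is at most $S$, so $D_u(k)=D_u^0(k)$. For $k<k_0$,
\[
0\le D_u(k)-D_u^0(k)=\big(\sqrt{u/S}-\sqrt{aSk}\big)^2\le u/S .
\]
Let $f(k)=(x-k)_+\wl_u^0(k)k^{\lambda-1}$. Since $D_u^0(2k_0)=2\sqrt2\,u/S\le3u/S$ and $\lambda\ge1$,
\[
\int_0^{k_0}f\le\frac{xk_0^\lambda}{\lambda},
\qquad
J\ge\int_{k_0}^{2k_0}f\ge\frac x2\,e^{-2k_0-3u/S}\,\frac{2^{\lambda-1}k_0^\lambda}{\lambda}.
\]
By \eqref{eq:threshold2}, $\lambda\log2\ge2k_0+3u/S+\log(4u)$. Hence $u\int_0^{k_0}f\le J$, and
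\[
\int_0^\infty f\le J+(1-e^{-u/S})\int_0^{k_0}f\le\Big(1+\frac1S\Big)J\le e^{1/S}J .
\]
On the other hand, for $k\ge x\ge(u+1)/(aS^2)$, the infimum defining $U^0_{u+1}(k)$ is attained at some $s\in[1,S]$. Thus $U^0_{u+1}(k)\ge U_u(k)+1/S$ for these $k$. It follows that
\[
\int_0^\infty(k-x)_+\wu^0_{u+1}(k)k^{\lambda-1}dk\ge e^{1/S}J\ge\int_0^\infty f>\int_0^\infty(x-k)_+\wl^0_{u+1}(k)k^{\lambda-1}dk .
\]
By Lemma~\ref{lem:band}(i), this is \eqref{eq:shift}.

\paragraph{Step 4: proof of (iii).} We apply Step 1 on a sparse sequence of scales. Take $b=0$ in \eqref{eq:psi}. Since $x<x_+^0(\lambda,u)$, the number $\Delta_\infty=\int\psi_x\,d\mu_\infty$ is positive. Choose sample sizes $n_i$ such that $t_i=\omega n_i$ satisfies $t_{i+1}>i(i+1)t_i$. Then the sets
\[
E_i=\{\theta:1/i\le t_iR(\theta)\le i\}
\]
are disjoint. On $E_i$, define $\xi$ by \eqref{eq:xi} with $K=t_iR$, $g=K-x$ and $v=u$. Take $N=N_i$ so large that $e^{2F(t_i)}\E\zeta_{N_i}^2\le1/i$. Outside $\bigcup_iE_i$ put $\xi=\mathbf e_0$. With \eqref{eq:gauss}, this defines one problem for all $n$.

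By \eqref{eq:weak} and $\mu_\infty(\{0\})=0$,
\[
\tau_i:=\int_{k\notin[1/i,\,i]}|k-x|\,e^{-(1-a)k}\mu_{t_i}(dk)\longrightarrow0 .
\]
At sample size $n_i$, \eqref{eq:mgf} shows that $e^{F(t_i)}\int_{E_i^c}|K-x|e^{-K+W}d\varphi$ has expectation at most $\tau_i$. By \eqref{eq:crude}, restricting $\int\psi_x\,d\mu_{t_i}$ to $[1/i,i]$ changes it by at most $e^u\tau_i$. So \eqref{eq:attain} with $E=E_i$ gives, on $\{G_0\ge\sqrt{2u}\}$,
\[
e^{F(t_i)}\int_\Theta(K-x)e^{-K+W}d\varphi\ge\Delta_\infty+o_P(1).
\]
Hence $\liminf_i\Prob\{t_i\mathcal E_{n_i}>x\}\ge\bar\Phi(\sqrt{2u})$. For the second claim, repeat the argument with $g=x-K$ and with $(x-k)_+\wu_u^0(k)-(k-x)_+\wl_u^0(k)$ in place of $\psi_x(k)$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

Fix $\theta$ and put $T=tR_n(\theta)$. Then $\E T=K$ and $\E e^{-T}\le e^{-(1-a)K}\le1$. Let $A$ be an event of probability $p>\delta$. If $p<1$, Jensen's inequality on $A^c$ gives
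\[
\E[T\mathbf 1_{A^c}]\ge-(1-p)\log\E_{A^c}e^{-T}\ge(1-p)\log(1-p)\ge-p .
\]
The resulting bound is trivial if $p=1$. Hence $\E_AT\le(K+p)/p\le K/\delta+1$. Using Jensen's inequality once more for the lower bound, we get
\[
e^{-K/\delta-1}\le\E_Ae^{-T}\le e^{-(1-a)K+u}.
\]
Apply Lemma~\ref{lem:band} with these envelopes and $g=R$. Then bound $x^*$ by Lemma~\ref{lem:relax} with $\alpha=1-a$, $\beta=1/\delta$, $u_1=1$, $u_2=u$ and $c=(1-a)/2$. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}

Suppose first that both densities are uniform. We claim that $R$ is semialgebraic. Call a function of $(\theta,x)$ \emph{elementary} if it is a finite sum of terms
\[
\mathbf 1\{\theta\in T\}\,\mathbf 1\{x\in P_\theta\}\,Q_\theta(x).
\]
Here $T$ is semialgebraic, $P_\theta$ is given by finitely many strict or weak affine inequalities in $x$, $Q_\theta$ is a polynomial in $x$, and all coefficients are semialgebraic functions of $\theta$. Splitting according to the activation patterns of the two networks shows that $(f_\theta(x)-f_{\theta^\star}(x))^2$ is elementary.

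Integration over the last coordinate $x_p\in[0,1]$ preserves this class. To see this, split $T$ according to the signs of the coefficients of $x_p$. Each inequality is then either free of $x_p$, or bounds $x_p$ by an affine function of the other coordinates. Split further according to which lower bound is largest and which upper bound is smallest, breaking ties by index, and keep the part where the former is below the latter. These conditions are affine in the other coordinates, and the integral of a polynomial between affine limits is a polynomial. After $p$ integrations we find that $R$ is semialgebraic.

Let $V(\epsilon)=\varphi(R\le\epsilon)$. It is positive for $\epsilon>0$, because $R$ is continuous and vanishes at $\theta^\star$. By \citet{clr}, the volume of the fibers of a bounded globally subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Globally subanalytic functions of one variable have convergent Puiseux expansions at $0$. So, for small $\epsilon$, $V(\epsilon)$ is a nonzero polynomial in $\log(1/\epsilon)$ whose coefficients are convergent Puiseux series. Its leading term gives
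\[
V(\epsilon)\sim C\epsilon^\lambda\log^{m-1}(1/\epsilon),
\]
with $\lambda\ge0$ since $V\le1$. The Abelian theorem for Laplace transforms \citep[Section~XIII.5]{feller} yields $e^{-F(t)}\sim\Gamma(\lambda+1)V(1/t)$, which proves \eqref{eq:rv}.

For general densities, let $F_0$ be the free energy in the uniform case. The prior and the risk are each within constant factors of their uniform counterparts, so for some $C'\ge1$,
\[
F_0(t/C')-\log C'\le F(t)\le F_0(C't)+\log C' .
\]
Since $F_0$ satisfies \eqref{eq:rv}, the difference $F((1+a)t)-F((1-a)t/2)$ is bounded in $t$. Theorem~\ref{thm:main}(i) and (ii), with $c=(1-a)/2$, complete the proof. \qed

\end{document}
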